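# Effective Sample Size and Dimensionality Reduction in Covariate Shift Adaptation: A Proof by Expanding One Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance weighting corrects covariate shift, but it is unreliable when the effective sample size (ESS) is small. Maia Polo and Vicente proved that a random linear dimensionality reduction or feature selection, independent of the points it acts on, cannot lower the population ESS. Their proof passes through conditional densities, a change of coordinates and an averaging argument. The theorem also follows from the data processing inequality, whose usual proofs rely on Jensen's inequality or on a representation theorem for the divergence. In this paper, we prove it from the definitions by expanding one square, with no auxiliary lemma, no conditioning and no inequality other than $t^2\ge 0$. The same lines cover feature selection and non-linear maps, and give the exact gain in ESS.

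## 1 Introduction

A supervised model is often trained on one population and used on another. Under covariate shift, the features follow a source distribution $Q_{\mathbf x}$ during training and a target distribution $P_{\mathbf x}$ at test time, while the conditional distribution of the label stays fixed. The standard correction weights each training point by the density ratio $w=p_{\mathbf x}/q_{\mathbf x}$ [1]. Its cost is measured by the population effective sample size, the reciprocal of the second moment of $w$.

The main theorem of Maia Polo and Vicente [2, Theorem 5.2] says that this quantity does not decrease when $\mathbf x$ is replaced by $\mathbf A(\mathbf x-\mathbf b)$, where the random pair $(\mathbf b,\mathbf A)$ is independent of the point being transformed. We give a direct proof. We cut off the weight of the reduced features and compute its mean squared distance from the original weight. This distance equals the difference of their second moments, so that difference is nonnegative.

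Section 2 reviews the existing proofs and credits the ideas we borrow. Section 3 fixes the definitions. Section 4 states the result for an arbitrary transformation, and Section 5 specializes it to the setting of [2]. The complete proof is in Section 7.1.1.

## 2 Related Work

Wang and Rudin [3] compare the second moments of the weights before and after a fixed orthogonal projection. They add complementary coordinates and factor each density into a marginal and a conditional one. Random projections are not covered.

Maia Polo and Vicente [2] reach random maps in three stages. They first use conditional densities to show that discarding coordinates cannot increase the Rényi divergence. They then treat a fixed matrix by completing it to an invertible one and quoting an invariance result. Finally, they average over $(\mathbf b,\mathbf A)$ and use the first stage again. The last stage is repeated for feature selection. More recently, Jiao et al. [4] study weighting after a learned non-linear representation, with a focus on excess risk.

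As [2] anticipates, such results can also be derived from the data processing inequality. Quoting that inequality only moves the work elsewhere, so its proofs are the right standard of comparison. They all take basic integration theory and the existence of density ratios for granted, as we do. The table lists what each needs in addition.

| Proof | Intermediate results |
|---|---|
| van Erven and Harremoës [5, Theorem 1 and Example 2] | Identification of the reduced ratio as a conditional expectation; conditional Jensen inequality; tower property |
| Liese and Vajda [6] | Representation of the divergence as an integral over binary testing problems; monotonicity for each problem |
| Variational proof, see [7] and [8, Chapter 7] | Both directions of a representation of the divergence as a supremum over test functions |
| Sayer and Williamson [9, Theorem 8] | Jensen's inequality for the perspective transform; representation of the divergence as a supremum over finite partitions |

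Those proofs handle whole families of divergences. The ESS involves only the Rényi divergence of order 2, and in that case one algebraic identity can replace the intermediate results.

The ingredients of our proof are known. The squared distance between $w$ and a candidate weight is the objective of least-squares importance fitting [10]. The cutoff is the usual device in the proof of $L^p$ duality [11, Theorem 6.16]. The closest earlier arguments are the variational proof for the $\chi^2$-divergence and the Pythagorean identity for conditional expectation, whose link with data processing is developed in [9]. Our computation can be read as the first without the representation theorem, or as the second without the conditional expectation. Our contribution is this shortened derivation of the theorems of [2]. We do not claim a new inequality.

## 3 Effective Sample Size (ESS) in Covariate Shift Adaptation

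### 3.1 Importance Weighting

Let $P$ and $Q$ be probability distributions with $P\ll Q$, meaning that every $Q$-null set is $P$-null. Their density ratio $r=dP/dQ$ is the measurable function with values in $[0,\infty)$, unique up to $Q$-null sets, such that

$$
\mathbb E_P[g]=\mathbb E_Q[rg]\qquad\text{for every measurable } g\ge 0. \tag{1}
$$

If $P$ and $Q$ have probability density functions $p$ and $q$, then $r=p/q$.

Throughout, $P_{\mathbf x}$ and $Q_{\mathbf x}$ have densities $p_{\mathbf x}$ and $q_{\mathbf x}$ on $\mathbb R^d$, and $p_{\mathbf x}$ vanishes wherever $q_{\mathbf x}$ does. This is the support condition of [2]. We write $w=p_{\mathbf x}/q_{\mathbf x}$, with $0/0=0$.

### 3.2 Relationship of ESS and Rényi Divergence

**Definition 3.1.** *For $P\ll Q$ with density ratio $r$, the Rényi divergence of order 2 and the population effective sample size are*

$$
D_2(P\|Q):=\log \mathbb E_Q[r^2],\qquad
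\mathrm{ESS}^*(P,Q):=e^{-D_2(P\|Q)}=\frac{1}{\mathbb E_Q[r^2]}.
$$

To see where the name comes from, let $r_1,\dots,r_n$ be the weights of an i.i.d. sample from $Q$. By the strong law of large numbers, the empirical fraction of effective samples $(\frac1n\sum_i r_i)^2/(\frac1n\sum_i r_i^2)$ converges almost surely to $\mathrm{ESS}^*(P,Q)$. The generalization bound of Cortes, Mansour and Mohri [12] is proportional to $(\mathrm{ESS}^*)^{-1/2}$. Both observations appear in [2, Section 3], and our proofs use neither.

## 4 The Role of the Transformation

Linearity plays no part in the argument, so we state the result for a general map $T$. The parameter $\theta$ collects all the randomness in the map, such as a held-out sample used to fit it.

**Theorem 4.1.** *Let $\mathbf x\sim Q_{\mathbf x}$ and $\mathbf x'\sim P_{\mathbf x}$, with $D_2(P_{\mathbf x}\|Q_{\mathbf x})<\infty$. Let $\theta$ be a random element that is independent of $\mathbf x$ and also independent of $\mathbf x'$. For a jointly measurable map $T$ with values in $\mathbb R^{d'}$, write*

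$$
\mathbf z=T(\mathbf x,\theta)\sim Q_{\mathbf z},\qquad \mathbf z'=T(\mathbf x',\theta)\sim P_{\mathbf z}.
$$

*Then $P_{\mathbf z}\ll Q_{\mathbf z}$ and*

$$
D_2(P_{\mathbf x}\|Q_{\mathbf x})\ge D_2(P_{\mathbf z}\|Q_{\mathbf z}).
$$

*Equivalently,*

$$
\mathrm{ESS}^*(P_{\mathbf z},Q_{\mathbf z})\ge \mathrm{ESS}^*(P_{\mathbf x},Q_{\mathbf x}).
$$

We prove this in Section 7.1.1. The idea is that a function of $\mathbf z$ can be reweighted to the target domain in two ways: by the original weight $w(\mathbf x)$, or by the reduced weight $v(\mathbf z)$, where $v=dP_{\mathbf z}/dQ_{\mathbf z}$. The two answers agree, and this evaluates the cross term in the squared distance between the weights.

The same computation gives the size of the gain. This identity is the known gap in the $\chi^2$ data processing inequality [9].

**Corollary 4.2.** *Under the conditions of Theorem 4.1,*

$$
\frac1{\mathrm{ESS}^*(P_{\mathbf x},Q_{\mathbf x})}-\frac1{\mathrm{ESS}^*(P_{\mathbf z},Q_{\mathbf z})}
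=\mathbb E\big[(w(\mathbf x)-v(\mathbf z))^2\big].
$$

*In particular, the ESS increases strictly unless $w(\mathbf x)=v(\mathbf z)$ almost surely.*

See Section 7.1.2 for the proof.

### 4.1 A Toy Example

Take the Gaussian model of [2], with $Q_{\mathbf x}=\mathcal N(\mathbf 0,I_d)$ and $P_{\mathbf x}=\mathcal N(\lambda\mathbf 1,I_d)$, and keep the first $d'$ coordinates. The weight $w(\mathbf x)$ is a product of $d$ independent factors $e^{\lambda x_j-\lambda^2/2}$, each with mean $1$ and second moment $e^{\lambda^2}$. The reduced weight $v(\mathbf z)$ is the product of the first $d'$ factors. Hence the ESS goes from $e^{-d\lambda^2}$ to $e^{-d'\lambda^2}$, while

$$
\mathbb E\big[(w(\mathbf x)-v(\mathbf z))^2\big]
=e^{d'\lambda^2}\big(e^{(d-d')\lambda^2}-1\big)
=e^{d\lambda^2}-e^{d'\lambda^2},
$$

in agreement with Corollary 4.2.

## 5 The case of linear dimensionality reduction and feature selection

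We now recover the main theorem of [2] and its companion for feature selection in a single statement.

**Theorem 5.1 (Linear dimensionality reduction and feature selection).** *Let $\mathbf x_1,\dots,\mathbf x_n\sim Q_{\mathbf x}$ and $\mathbf x'\sim P_{\mathbf x}$, with $D_2(P_{\mathbf x}\|Q_{\mathbf x})<\infty$. Let $(\mathbf b,\mathbf A)$ be a random element of $\mathbb R^d\times\mathbb R^{d'\times d}$ that is independent of each of these vectors separately. Then the vectors $\mathbf A(\mathbf x_i-\mathbf b)$ have a common distribution $Q_{\mathbf A(\mathbf x-\mathbf b)}$, and the distribution $P_{\mathbf A(\mathbf x-\mathbf b)}$ of $\mathbf A(\mathbf x'-\mathbf b)$ satisfies*

$$
D_2(P_{\mathbf x}\|Q_{\mathbf x})\ge D_2\big(P_{\mathbf A(\mathbf x-\mathbf b)}\,\|\,Q_{\mathbf A(\mathbf x-\mathbf b)}\big).
$$

*Equivalently,*

$$
\mathrm{ESS}^*\big(P_{\mathbf A(\mathbf x-\mathbf b)},Q_{\mathbf A(\mathbf x-\mathbf b)}\big)\ge \mathrm{ESS}^*(P_{\mathbf x},Q_{\mathbf x}).
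$$

The proof, in Section 7.1.3, is a substitution in Theorem 4.1. All four monotonicity results of [2] are special cases:

1. A pair $(\mathbf b,\mathbf A)$ with a joint density and $\operatorname{rank}\mathbf A=d'\le d$ gives the main theorem [2, Theorem 5.2].
2. A random feature selector $\mathbf A$ with $\mathbf b=\mathbf 0$ gives [2, Theorem 5.3].
3. A constant pair gives [2, Lemma 5.1].
4. A constant coordinate projection gives [2, Theorem 4.1].

The assumptions in [2] on the rank of $\mathbf A$, the distribution of $(\mathbf b,\mathbf A)$ and the independence of $\mathbf x_i$ from $\mathbf x'$ are not needed. Independence between the map and its input, however, cannot simply be dropped. If $\mathbf A=I_d$, $\mathbf b=\mathbf x_1$ and $\mathbf x'$ is independent of $\mathbf x_1$, then the image of $\mathbf x_1$ is $\mathbf 0$ while the image of $\mathbf x'$ is almost surely nonzero, so no density ratio exists.

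## 6 Conclusion

We have derived the dimensionality reduction and feature selection theorems of Maia Polo and Vicente from the importance weighting identity and the nonnegativity of one square. The argument treats fixed and random maps, linear or not, at once, and the square is exactly the decrease in $1/\mathrm{ESS}^*$. The simplification is specific to order 2. As in [2], the result concerns the true weights, and it does not guarantee that the reduced features retain the information needed to predict the label.

## References

[1] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference* 90, 2000.

[2] F. Maia Polo and R. Vicente. Effective sample size, dimensionality, and generalization in covariate shift adaptation. arXiv:2010.01184, 2020.

[3] F. Wang and C. Rudin. Extreme dimension reduction for handling covariate shift. arXiv:1711.10938, 2017.

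[4] Y. Jiao, L. Kang, Y. Xiang, J. Z. Yang and F. Zhou. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.

[5] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60, 2014.

[6] F. Liese and I. Vajda. On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory* 52, 2006.

[7] X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory* 56, 2010.

[8] Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

[9] R. Sayer and R. C. Williamson. The data processing inequality, its gap and the connection to conditional expectation. arXiv:2612.07726, 2026.

[10] T. Kanamori, S. Hido and M. Sugiyama. A least-squares approach to direct importance estimation. *Journal of Machine Learning Research* 10, 2009.

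[11] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[12] C. Cortes, Y. Mansour and M. Mohri. Learning bounds for importance weighting. *Advances in Neural Information Processing Systems* 23, 2010.

## 7 Appendix

### 7.1 Proofs

#### 7.1.1 Proof of Theorem 4.1

Let $\mu$ be the distribution of $\theta$. For every measurable $g\ge0$, independence and $p_{\mathbf x}=wq_{\mathbf x}$ give

$$
\mathbb E[g(\mathbf z')]
=\iint g(T(x,t))\,w(x)\,q_{\mathbf x}(x)\,dx\,\mu(dt)
=\mathbb E[w(\mathbf x)g(\mathbf z)]. \tag{2}
$$

Taking $g$ to be the indicator of a $Q_{\mathbf z}$-null set shows that $P_{\mathbf z}\ll Q_{\mathbf z}$. Let $v=dP_{\mathbf z}/dQ_{\mathbf z}$.

Now fix $m>0$ and take $g=v\,\mathbb 1\{v\le m\}$, so that $g$ is bounded and $vg=g^2$. By (2) and (1),

$$
\mathbb E[w(\mathbf x)g(\mathbf z)]=\mathbb E[g(\mathbf z')]=\mathbb E[v(\mathbf z)g(\mathbf z)]=\mathbb E[g(\mathbf z)^2]<\infty. \tag{3}
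$$

Therefore

$$
0\le \mathbb E\big[(w(\mathbf x)-g(\mathbf z))^2\big]=\mathbb E[w(\mathbf x)^2]-\mathbb E[g(\mathbf z)^2]. \tag{4}
$$

As $m\to\infty$, monotone convergence gives $\mathbb E[v(\mathbf z)^2]\le\mathbb E[w(\mathbf x)^2]$. By Definition 3.1, this is the claim. $\square$

#### 7.1.2 Proof of Corollary 4.2

The cutoff served only to make (3) finite. Theorem 4.1 gives $\mathbb E[v(\mathbf z)^2]<\infty$, so (3) and (4) also hold with $g=v$. $\square$

#### 7.1.3 Proof of Theorem 5.1

Set $\theta=(\mathbf b,\mathbf A)$ and $T(x,(b,A))=A(x-b)$. By independence, the distribution of $(\mathbf x_i,\theta)$ does not depend on $i$, so neither does that of $T(\mathbf x_i,\theta)$. Apply Theorem 4.1 with $\mathbf x=\mathbf x_i$. $\square$

*Remark.* In [2], $D_2$ is defined through Lebesgue densities. Under the assumption $\operatorname{rank}\mathbf A=d'$ made there, the reduced distributions have such densities, so the two definitions agree. Indeed, if $N\subset\mathbb R^{d'}$ is a Lebesgue-null Borel set and $A$ has rank $d'$, then $\{x:A(x-b)\in N\}$ is Lebesgue-null, being $N\times\mathbb R^{d-d'}$ in suitable affine coordinates. Independence then gives $Q_{\mathbf z}(N)=0$. Hence $Q_{\mathbf z}$ has a density $q_{\mathbf z}$, and $P_{\mathbf z}$ has the density $vq_{\mathbf z}$, which vanishes wherever $q_{\mathbf z}$ does.
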